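# On the Limits of Post-Processed Convolutional Approximations to Linear Dimensionality Reduction Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Haupt showed that a partial circulant matrix rarely approximates a random $m\times n$ linear dimensionality reduction (LDR) operator well. They proposed a richer model $PSC$, made of a convolution $C$, a selection $S$ of $k$ outputs, and a dense post-processing matrix $P$. We determine what this model can achieve. For a real Gaussian operator with $m\gg\log^3 n$, and for every $k$, the best approximation captures a fraction
$$(1+o(1))\Big(\sqrt{k/n}+1/\sqrt m\Big)^2$$
of the squared Frobenius norm. Every sampling pattern attains this value. We then give a lower bound valid on every data set. In expectation over the operator, the model does no better than projection onto about $(\sqrt k+\sqrt{\beta n/m})^2$ principal components, where $\beta=2$ for real matrices and $\beta=1$ for complex ones. The complex constant is optimal.

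## I. Introduction

Applying a dense $m\times n$ LDR matrix takes order $mn$ operations, while a convolution takes order $n\log n$. This gap makes it attractive to replace a given operator by a subsampled convolution fitted to it.

Jain and Haupt [1] proved that, for any fixed $\delta<1/8$, a Gaussian matrix is exponentially unlikely to have a partial circulant approximation with relative squared error $\delta$. Their remedy was to retain more outputs of the convolution, mix them with a dense matrix, and require accuracy only on representative data. They supported this proposal by experiment. Here we determine its limits.

### A. Problem Statement and Our Contributions

We approximate $A\in\mathbb F^{m\times n}$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$, by $PSC$. The matrix $C$ is an $n\times n$ circulant, $S$ selects $k$ of its rows, and $P\in\mathbb F^{m\times k}$ is arbitrary. (In [1], $k$ is called $m'$.) All three factors may depend on $A$, and their entries may be arbitrarily large. Applying $PSC$ costs $O(mk+n\log n)$ operations.

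Our main result is that the best such approximation to a Gaussian matrix captures energy $(1+o(1))(\sqrt{mk}+\sqrt n)^2$, out of about $mn$. This gives both a lower bound on the error and approximations that match it.

The main obstacle is conditioning. The rows of $SC$ can be nearly dependent, and $P$ can amplify their differences, so a net for the parameters does not give a net for the approximations. For real matrices we handle this by sparsifying the Gram matrix of $SC$.

Our second result bounds the data-driven objective $\|AX-PSCX\|_F^2$ from below for every fixed $X$. It rests on an exact comparison inequality for complex bilinear maps.

### B. Connections to Existing Work

The negative result of [1] allows neither post-processing nor a data matrix. The closest earlier tools we know that apply to $PSC$ are covering bounds for polynomial images [2] and for low-rank regression with arbitrary designs [3]. Bounds of this kind give captured energy $O((mk+n)\log n)$. They do not identify a constant, and they become vacuous once $k$ is of order $n/\log n$.

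Our real upper bound combines spectral sparsification [4] with the matrix concentration inequalities of [5] and Lehner's norm formula [6]. The log-determinant problem used there is a regularized form of the Barthe–Forster scaling [7], [8]. The matching construction uses a Marchenko–Pastur limit, closely related to one proved for block-Hankel matrices in [9]. Grouping aliased frequencies, as in Lemma II.1, is familiar from principal component filter banks [10].

Our comparison inequality uses Johansson's limit from partitions to Wishart eigenvalues [11]. It also borrows an idea from the theory of partial Bergman kernels: algebraic restrictions on a space of polynomials keep its mass out of a "forbidden region" [12], [13].

### C. Outline

Section II gives the sharp approximation result, and Section III treats arbitrary data. Section IV discusses what remains open. The Appendix contains all proofs.

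### D. Preliminaries

Throughout, $n\ge2$ and $1\le m,k\le n$. We write $\|\cdot\|$ for Euclidean and operator norms, and set
$$\mu=\sqrt{mk}+\sqrt n .$$
A sampling matrix $S$ is identified with a $k$-subset $\Omega\subseteq\mathbb Z_n$, since $P$ absorbs the order of the rows. The *captured energy* is
$$\Gamma_S(A)=\|A\|_F^2-\inf_{P,C}\|A-PSC\|_F^2,\qquad \Gamma(A)=\max_S\Gamma_S(A).$$
The matrices $PSC$ form a cone, so
$$\sqrt{\Gamma_S(A)}=\sup\{|\langle A,Z\rangle|:\ Z=PSC,\ \|Z\|_F\le1\}.$$
In particular, $\sqrt{\Gamma_S}$ and $\sqrt\Gamma$ are 1-Lipschitz in $A$.

A *standard Gaussian* matrix has iid entries with $\mathbb E|A_{ij}|^2=1$, circularly symmetric in the complex case. A 1-Lipschitz function of such a matrix has variance at most one. It exceeds its mean by $u$ with probability at most $e^{-u^2/2}$, or $e^{-u^2}$ in the complex case. The expected maximum of $K$ such functions is at most their largest mean plus $\sqrt{2\log K}$.

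With $\zeta=e^{2\pi i/n}$ and $\omega\in\mathbb Z_n$, define
$$a_\omega=\frac1{\sqrt n}\sum_{j\in\mathbb Z_n}\zeta^{j\omega}A_{:,j},\qquad f_\omega=\frac1{\sqrt k}(\zeta^{s\omega})_{s\in\Omega}.$$
Then $\|f_\omega\|=1$ and $\sum_\omega f_\omega f_\omega^*=(n/k)I_k$. For standard Gaussian $A$ over either field, $\mathbb E\,a_\omega a_{\omega'}^*=\delta_{\omega\omega'}I_m$.

## II. A Sharp Approximation Result for Post-Processed Partial Circulant Matrices

The filter can be eliminated from the optimization, which leaves a counterpart of the Rubik's score of [1].

**Lemma II.1.** *For every $A$ and $S$, with the convention $0/0=0$,*
$$\Gamma_S(A)=\sup_{P\in\mathbb F^{m\times k}}\ \sum_{\omega\in\mathbb Z_n}\frac{|a_\omega^*Pf_\omega|^2}{\|Pf_\omega\|^2}.\tag{1}$$
*If $k$ divides $n$ and $\Omega$ consists of the multiples of $n/k$, then $\Gamma_S(A)=\sum_{j\in\mathbb Z_k}\|\widehat A_j\|^2$, where $\widehat A_j$ has the columns $a_\omega$ with $\omega\equiv j\pmod k$.*

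Thus uniform downsampling is optimized exactly by $k$ singular value decompositions. For a general pattern, (1) is a nonconvex problem. The next theorem gives its value for Gaussian operators.

**Theorem II.1.** *Let $A\in\mathbb F^{m\times n}$ be standard Gaussian and let $n\to\infty$. Assume $m/\log^3n\to\infty$ if $\mathbb F=\mathbb R$, and $m+n/k\to\infty$ if $\mathbb F=\mathbb C$. Then, for every deterministic sequence of patterns $S$,*
$$\frac{\Gamma(A)}{(\sqrt{mk}+\sqrt n)^2}\to1\qquad\text{and}\qquad\frac{\Gamma_S(A)}{(\sqrt{mk}+\sqrt n)^2}\to1$$
*in probability, and the expectations of both ratios tend to one.*

*Moreover, there is an absolute constant $c_0$ such that, for $\mathbb F=\mathbb R$, all $m,k,n$, and all $u\ge0$,*
$$\Pr\Big(\sqrt{\Gamma(A)}>\mu\big(1+c_0m^{-1/4}\log^{3/4}n\big)+u\Big)\le e^{-u^2/2}.\tag{2}$$

We note three consequences under the hypotheses of the theorem.

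1. **Accuracy requires a constant fraction of the dense cost.** If $m\to\infty$ and $k/n\to\alpha$, the optimal relative squared error tends to $1-\alpha$. Keeping $k$ columns of $A$, with no convolution, already achieves this. By concentration, any fixed error $\delta<1-\alpha$ is attainable with probability at most $e^{-c(\alpha,\delta)mn}$ for large $n$.

2. **The sampling pattern is immaterial to first order.** When $k$ divides $n$, no search over $S$, $P$ and $C$ captures asymptotically more energy than the closed-form solution in Lemma II.1.

3. **Counting parameters gives the wrong constant.** Take $m=k=\sqrt n$, so that $PSC$ still costs $O(n\log n)$. The model has about $2n$ parameters, and a linear model of that dimension captures energy $2n$ on average. The best $PSC$ captures $(4+o(1))n$.

## III. A Lower Bound for "Data-Driven" Approximation

A general data matrix destroys the Fourier structure behind (1). The map $(P,C)\mapsto PSCX$ is still bilinear, however, and the following lemma needs nothing more.

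**Lemma III.1.** *Let $\Phi:\mathbb C^a\times\mathbb C^b\to\mathbb C^N$ be bilinear. Let $g\in\mathbb C^N$ and $W\in\mathbb C^{a\times b}$ be standard Gaussian, and put*
$$M_\Phi=\sup\{|z^*g|^2:\ z=\Phi(x,y),\ \|z\|\le1\}.$$
*Then $\Pr(M_\Phi>t)\le\Pr(\|W\|^2>t)$ for every $t\ge0$, and $\mathbb EM_\Phi\le(\sqrt a+\sqrt b)^2$.*

The two tail probabilities are equal for $\Phi(x,y)=xy^T$. So no bilinear model, however badly conditioned, fits complex Gaussian noise better than rank-one matrices do.

To state the consequence, let $\ell=\big(1+\log\binom nk\big)^{1/2}$ and
$$B=\begin{cases}\sqrt{mk}+\sqrt n+\ell,&\mathbb F=\mathbb C,\\[2pt] \sqrt{(m+1)k}+\sqrt{2n}+\sqrt2\,\ell,&\mathbb F=\mathbb R,\end{cases}\qquad k_*=\lceil B^2/m\rceil.$$

**Theorem III.1.** *Fix any $X\in\mathbb F^{n\times p}$, and let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $XX^*$. For standard Gaussian $A\in\mathbb F^{m\times n}$,*
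$$\mathbb E\inf_{P,S,C}\|AX-PSCX\|_F^2\ \ge\ m\sum_{j>k_*}\theta_j.\tag{3}$$

The right side is the expected error of projecting the data onto their top $k_*$ principal components and then applying $A$.

Since $\ell^2\le1+k\log(en/k)$, we have $\ell=o(\mu)$ whenever $m+n/k\to\infty$. For $k\ge m\to\infty$, therefore,
$$k_*=(1+o(1))\big(\sqrt k+\sqrt{\beta n/m}\big)^2,$$
with $\beta=1$ over $\mathbb C$ and $\beta=2$ over $\mathbb R$. If also $mk\gg n$, then $k_*=(1+o(1))k$. In that regime a filter tuned to both $A$ and $X$ does no better than slightly more than $k$ features chosen without seeing $A$.

Taking $X=I_n$, Theorem II.1 shows that $k_*$ cannot be replaced by $(1-\epsilon)(\sqrt k+\sqrt{n/m})^2$ for any fixed $\epsilon>0$. The bound is thus asymptotically optimal over $\mathbb C$, and over $\mathbb R$ when $mk\gg n$.

## IV. Discussion and Conclusions

For Gaussian operators, a post-processed convolution captures asymptotically as much energy as the best rank-one approximation of an $mk\times n$ Gaussian matrix. On restricted inputs, it can have small expected error only when the data lie close to a subspace of dimension $k_*$.

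We have not settled two points over $\mathbb R$: whether Theorem II.1 holds under the weaker hypothesis used over $\mathbb C$, and whether $\beta=2$ can be lowered for arbitrary data. The tail comparison in Lemma III.1 is false over $\mathbb R$. For $\Phi(x,y)=(x_1y_1,x_1y_2,x_2y_1,\eta x_2y_2)$, the image approaches the union of two coordinate hyperplanes as $\eta\to0$. Hence $\mathbb EM_\Phi\to3+2/\pi$, which exceeds the real $2\times2$ value $\mathbb E\|W\|^2=2+\pi/2$.

Theorem III.1 also requires $A$ to be independent of the data. It does not cover operators computed from $X$, such as those in the experiments of [1].

## Appendix

### A. Proof of Lemma II.1

Let $C_{sj}=c_{j-s}$, and apply the unitary Fourier transform to the rows of $Z=PSC$. Column $\omega$ becomes $y_\omega Pf_\omega$, where $y_\omega=\sqrt{k/n}\sum_jc_j\zeta^{j\omega}$. Over $\mathbb C$ the vector $y$ is arbitrary. Over $\mathbb R$ its only constraint is $y_{-\omega}=\overline{y_\omega}$. Writing $Z=Z(P,y)$, we have
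$$\langle A,Z\rangle=\sum_\omega y_\omega a_\omega^*Pf_\omega,\qquad\|Z\|_F^2=\operatorname{tr}\big(PG(y)P^*\big),\qquad G(y)=\sum_\omega|y_\omega|^2f_\omega f_\omega^*.\tag{4}$$
For fixed $P$, the best $y_\omega$ projects $a_\omega$ onto the span of $Pf_\omega$. This choice is conjugate symmetric when $A$ and $P$ are real, which proves (1).

For uniform downsampling, $f_\omega$ depends only on $\omega\bmod k$, and $f_0,\dots,f_{k-1}$ form an orthonormal basis. We can therefore choose each $Pf_j$ to be a top eigenvector of $\widehat A_j\widehat A_j^*$. In the real case, $\widehat A_{-j}\widehat A_{-j}^*$ is the complex conjugate of $\widehat A_j\widehat A_j^*$. The eigenvectors can then be chosen conjugate symmetric, which makes $P$ real. ∎

### B. Proof of Theorem II.1

**Step 1: a Gaussian operator.** Given deterministic vectors $\psi_\omega\in\mathbb C^k$, define $H:\mathbb C^{m\times k}\to\mathbb C^n$ and its Hermitian dilation by
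$$(HP)_\omega=a_\omega^*P\psi_\omega,\qquad D=\begin{bmatrix}0&H^*\\H&0\end{bmatrix}.$$
Let $R_M$ denote the map $P\mapsto PM$, and put $\Psi=\sum_\omega\psi_\omega\psi_\omega^*$. Since $H^*e_\omega=a_\omega\psi_\omega^*$, for Hermitian $M$ and real $s$ we have
$$\mathbb E\big[D\,(R_M\oplus sI_n)\,D\big]=sR_\Psi\oplus\operatorname{diag}_\omega\big(m\,\psi_\omega^*M\psi_\omega\big).\tag{5}$$

Write $D=\sum_i\xi_iD_i$ with iid real standard Gaussians $\xi_i$ and deterministic Hermitian $D_i$. Define
$$\sigma^2=\|\mathbb ED^2\|,\qquad v=\max_{\|\xi\|=1}\Big\|\sum_i\xi_iD_i\Big\|_F.$$
The identity $\|H\|_F^2=\sum_\omega\|a_\omega\|^2\|\psi_\omega\|^2$ gives $v\le\sqrt2\max_\omega\|\psi_\omega\|$.

**Lemma A.1** ([5, Theorem 1.2, Lemma 2.4, Theorem 2.8]). *Let $D=\sum_i\xi_iD_i$ be any centered Gaussian Hermitian matrix of dimension $d\ge2$, with $\sigma$ and $v$ as above. For every $Y\succ0$,*
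$$\mathbb E\|D\|\le\lambda_{\max}\big(Y^{-1}+\mathbb E[DYD]\big)+O\big((v\sigma)^{1/2}\log^{3/4}d\big).\tag{6}$$
*If $D_{\rm free}=\sum_iD_i\otimes s_i$, where the $s_i$ form a free semicircular family with trace $\tau$, then for $\operatorname{Im}z>0$,*
$$\big\|\mathbb E(z-D)^{-1}-(\mathrm{id}\otimes\tau)(z-D_{\rm free})^{-1}\big\|\le\frac{(v\sigma)^2}{(\operatorname{Im}z)^5}.\tag{7}$$

In Steps 2–4 we take $\mathbb F=\mathbb R$, and all implied constants are absolute.

**Step 2: filters with nearly the same Gram matrix.** Fix $S$, a matrix $G_0\succ0$, and $\kappa\ge1$. Consider the class
$$\mathcal K(S,G_0)=\{Z(P,y):\ \|Z(P,y)\|_F\le1,\ \ G_0\preceq G(y)\preceq\kappa G_0\}.$$
We claim that, if this class is nonempty,
$$\mathbb E\sup_{Z\in\mathcal K(S,G_0)}|\langle A,Z\rangle|\le\sqrt\kappa\,\mu\big(1+O(m^{-1/4}\log^{3/4}n)\big).\tag{8}$$

Put $u_\omega=G_0^{-1/2}f_\omega$ and $t=\sqrt{mk}/\mu$. Over Hermitian $\Lambda\succ0$, maximize
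$$\frac mt\log\det\Lambda+\frac1{1-t}\sum_\omega\log(u_\omega^*\Lambda u_\omega)-\operatorname{tr}\Lambda.$$
The objective tends to $-\infty$ when an eigenvalue of $\Lambda$ tends to zero or infinity, so a maximizer exists. Set $\psi_\omega=u_\omega/(u_\omega^*\Lambda u_\omega)^{1/2}$. The stationarity condition is
$$\frac mt\Lambda^{-1}+\frac1{1-t}\Psi=I_k.\tag{9}$$
Multiplying by $\Lambda$ and taking traces gives
$$\operatorname{tr}\Lambda=\frac{mk}t+\frac n{1-t}=\mu^2.$$

Equation (9) also gives $\Psi\preceq I$ and $\Lambda\succeq(m/t)I$. Since $\psi_\omega^*\Lambda\psi_\omega=1$, it follows that $\|\psi_\omega\|^2\le1/m$. Hence $\sigma\le1$ and $v\le\sqrt{2/m}$.

Take $Y=(t/m)R_\Lambda\oplus(1-t)^{-1}I_n$. By (5) and (9), $Y^{-1}+\mathbb E[DYD]=I$. As $d=mk+n\le2n^2$, inequality (6) yields
$$\mathbb E\|H\|\le1+O(m^{-1/4}\log^{3/4}n).$$

For $Z(P,y)\in\mathcal K(S,G_0)$, (4) shows that $\widetilde P=PG_0^{1/2}$ satisfies $\|\widetilde P\|_F\le1$. Also $\sum_\omega|y_\omega|^2u_\omega u_\omega^*\preceq\kappa I$. By Cauchy–Schwarz,
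$$|\langle A,Z\rangle|=\Big|\sum_\omega y_\omega(u_\omega^*\Lambda u_\omega)^{1/2}(H\widetilde P)_\omega\Big|\le(\kappa\operatorname{tr}\Lambda)^{1/2}\|H\|.$$
This proves (8).

**Step 3: limiting the dynamic range.** By continuity, it suffices to consider filters for which every $y_\omega$ is nonzero. Set $T=n^{3n^2}$. We show that each such $Z(P,y)$ of Frobenius norm at most one lies within $1/n$ of a real matrix $Z(P',y')$ of norm at most one, with
$$1\le|y'_\omega|\le T^n\quad\text{for all }\omega.\tag{10}$$

Order the frequencies by decreasing $|y_\omega|$. Form $y'$ by keeping the phases, making the smallest modulus one, and replacing each ratio of consecutive moduli by its minimum with $T$. Equal moduli stay equal, so $y'$ is conjugate symmetric. Let $E_1\subset E_2\subset\cdots$ be the initial segments after which a ratio was reduced.

Let $V_y$ be the row space of the $k\times n$ matrix with columns $y_\omega f_\omega$. Up to a common factor, its Plücker coordinates are
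$$\Delta_I\prod_{\omega\in I}y_\omega,\qquad\Delta_I=\det(\zeta^{s\omega})_{s\in\Omega,\,\omega\in I},\qquad|I|=k.$$
Each $\Delta_I$ is an algebraic integer with at most $n$ conjugates, all of modulus at most $n^n$. If it is nonzero, the product of these conjugates is a nonzero integer. Hence the moduli of any two nonzero $\Delta_I$ have ratio at most $n^{n^2}$.

Call $I$ a *basis* if $\Delta_I\ne0$. Call a basis *good* if, for every $j$,
$$|I\cap E_j|=\dim\operatorname{span}\{f_\omega:\omega\in E_j\}.$$
The Plücker vectors of $V_y$ and $V_{y'}$ are proportional on the good bases, because the ratio of their $I$th coordinates depends only on the numbers $|I\cap E_j|$.

If a basis $I$ is not good, then for some $j$ there is $\omega\in E_j$ with $f_\omega$ outside the span of the vectors indexed by $I\cap E_j$. Exchanging $\omega$ for a suitable element of $I\setminus E_j$ gives another basis. This multiplies the product of moduli by at least $T$, for both $y$ and $y'$. So in either Plücker vector, the coordinates outside the good bases have relative Euclidean norm at most $2^{n/2}n^{n^2}/T\le1/(2n)$.

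The angle between the two Plücker vectors therefore has sine at most $1/n$. Its cosine is the product of the cosines of the principal angles between $V_y$ and $V_{y'}$, so each principal angle also has sine at most $1/n$. Let $C'$ be the real circulant corresponding to $y'$. Projecting the rows of $Z$ onto the row space of $SC'$ gives the required matrix.

**Step 4: counting Gram matrices.** We use the following sparsification theorem.

**Lemma A.2** ([4, Theorem 3.1], after a change of basis). *Let $0<\epsilon<1$, and let $G\succ0$ be a nonnegative combination of matrices $w_iw_i^T$ with $w_i\in\mathbb R^k$. Some nonnegative combination $G_1$ of at most $k/\epsilon^2$ of these matrices satisfies*
$$G\preceq G_1\preceq\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2G.$$

Take $\epsilon=m^{-1/4}/2$, and let $y'$ satisfy (10). The matrix $G=G(y')$ is real, and $I\preceq G\preceq nT^{2n}I$. It is a nonnegative combination of at most $2n$ matrices $w_iw_i^T$, where the $w_i$ are the nonzero real and imaginary parts of the $f_\omega$, scaled to unit length.

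Apply Lemma A.2. Every weight in $G_1$ is at most $9nT^{2n}$. Round each nonzero weight up to the grid $\{\epsilon(1+\epsilon)^j/(2n):j\ge0\}$. The resulting matrix $G_2$ satisfies
$$G\preceq G_2\preceq(1+\epsilon)G_1+\epsilon I\preceq\kappa G,\qquad\kappa=(1+2\epsilon)\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2=1+O(m^{-1/4}).$$
Thus $Z(P',y')\in\mathcal K(S,G_2/\kappa)$.

Only $O(\epsilon^{-1}n^3\log n)=n^{O(1)}$ grid values can occur, and $G_2$ has at most $4k\sqrt m$ terms. Including the choice of $S$, we obtain a deterministic family of $\exp(O(k\sqrt m\log n))$ classes. The supremum over each class is 1-Lipschitz in $A$. Combining (8), Step 3 and the bound on expected maxima gives
$$\mathbb E\sqrt\Gamma\le\sqrt\kappa\,\mu\big(1+O(m^{-1/4}\log^{3/4}n)\big)+O\Big(\sqrt{k\sqrt m\log n}\Big)+\frac{\mathbb E\|A\|_F}n.$$
The middle term is $O(\mu m^{-1/4}\sqrt{\log n})$, and the last is at most $1\le\mu m^{-1/4}$. Concentration now proves (2). Since $\operatorname{Var}\sqrt\Gamma\le1$, we also get
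$$\mathbb E\Gamma\le(1+o(1))\mu^2\tag{11}$$
when $m/\log^3n\to\infty$.

Over $\mathbb C$, (11) follows from (15) below with $U=I_n$, because $\ell=o(\mu)$. The proof of (15) does not use the present theorem.

**Step 5: attaining the bound.** Over either field, assume $m+n/k\to\infty$. We show that, for any deterministic patterns $S$,
$$\mathbb E\Gamma_S\ge(1-o(1))\mu^2.\tag{12}$$
Reproducing one row of $A$ gives $\mathbb E\Gamma_S\ge n$. Taking $C=I_n$ gives $\mathbb E\Gamma_S\ge mk$. These bounds prove (12) if $\rho_n=n/(mk)$ tends to infinity or to zero. Passing to subsequences, we may assume $\rho_n\to\rho\in(0,\infty)$, which forces $m\to\infty$.

Use Step 1 with $\psi_\omega=f_\omega/\sqrt m$. Then $\sigma=O(1)$ and $v\le\sqrt{2/m}$. The matrices $N_p=(\mathrm{id}\otimes\tau)(D_{\rm free}^p)$ are sums over noncrossing pairings, so
$$N_0=I,\qquad N_1=0,\qquad N_p=\sum_{j=0}^{p-2}\mathbb E[DN_jD]\,N_{p-2-j}.$$
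By (5), the map $Y\mapsto\mathbb E[DYD]$ sends $xI\oplus sI$ to $\rho_nsI\oplus xI$. An $n\times mk$ matrix with iid entries of variance $1/(mk)$ gives the same recursion. Hence the upper left block of $N_{2p}$ is the identity times the $p$th moment of the Marchenko–Pastur law with mean $\rho_n$. These laws converge to one whose support has right endpoint $x_+=(1+\sqrt\rho)^2$.

Fix $0<\eta<1$. Choose a Lipschitz function $\phi:\mathbb R\to[0,1]$ supported on $[x_+-\eta,x_++\eta]$, with $\phi(x_+)=1$. Put $Q=\phi(H^*H)$, which is the upper left block of $\phi(D^2)$.

Resolvent functions and their conjugates span a dense subspace of $C_0(\mathbb R)$. Applying (7) and approximating $x\mapsto\phi(x^2)$ uniformly, we obtain
$$\|\mathbb EQ-qI\|\to0,\tag{13}$$
where $q>0$ is the integral of $\phi$ against the limiting law.

Given $A$, draw $P\in\mathbb F^{m\times k}$ as $Q^{1/2}$ applied to an independent standard Gaussian matrix. Over $\mathbb R$ this $P$ is real, since the terms $\omega$ and $-\omega$ in $H^*H$ are conjugate.

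We next control the denominators $w_\omega=\|Pf_\omega\|^2$ in (1). The map $\Pi_\omega=R_{f_\omega f_\omega^*}$ is an orthogonal projection of rank $m$, and $w_\omega=\langle P,\Pi_\omega P\rangle$. As $\|Q\|\le1$,
$$\mathbb E[w_\omega\mid A]=\operatorname{tr}(Q\Pi_\omega),\qquad\operatorname{Var}(w_\omega\mid A)\le2m.$$
A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. Hence $\operatorname{tr}(Q\Pi_\omega)$ is Lipschitz in $\xi$ with constant $O_\phi(v\sqrt m)=O_\phi(1)$, so it has bounded variance. Its mean is $m(q+o(1))$ by (13). Chebyshev's inequality gives, uniformly in $\omega$,
$$\Pr\big(w_\omega>(1+\eta)mq\big)\to0.$$

Given $A$, the variable $(HP)_\omega$ is centered Gaussian with second moment at most $\|HQH^*\|\le x_++\eta$. Its fourth moment is therefore bounded. By Cauchy–Schwarz, the event $w_\omega>(1+\eta)mq$ contributes $o(1)$ to $\mathbb E|(HP)_\omega|^2$.

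The numerator in (1) is $m|(HP)_\omega|^2$. Consequently,
$$\mathbb E\Gamma_S\ge\frac{\mathbb E\operatorname{tr}(H^*HQ)-o(n)}{(1+\eta)q}\ge\frac{(x_+-\eta)\,mk\,(q+o(1))-o(n)}{(1+\eta)q}.$$
Since $mk\,x_+\sim\mu^2$, letting $\eta\to0$ proves (12).

Finally, $\Gamma_S\le\Gamma$, so (11) and (12) give convergence of both expectations. Both square roots have variance at most one, and $\mu\to\infty$. Convergence in probability follows. ∎

### C. Proof of Lemma III.1

**Reduction.** Assume $a\le b$, and write $\Phi(x,y)=J(xy^T)$ with $J$ linear. Put $\Phi_\eta(x,y)=(\Phi(x,y),\eta xy^T)$, and extend $g$ by independent coordinates. Then $M_\Phi\le\liminf_{\eta\to0}M_{\Phi_\eta}$ pointwise. By Fatou's lemma it suffices to prove the tail bound for injective $J$. Projecting $g$ onto the range of $J$, we may assume that $N=ab$ and that $J$ is invertible.

**A space of polynomials.** The Cauchy decomposition [14] writes the polynomials on $\mathbb C^{a\times b}$ as $\bigoplus_\lambda V_\lambda$, over partitions $\lambda$ with at most $a$ parts. The space $V_\lambda$ is spanned by the $GL_a\times GL_b$ translates of
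$$\prod_j\delta_j^{\,\lambda_j-\lambda_{j+1}},$$
where $\delta_j$ is the leading $j\times j$ minor. It is homogeneous of degree $|\lambda|$. Its dimension is the number of pairs of semistandard tableaux of shape $\lambda$, with entries at most $a$ and $b$ respectively.

Fix $t\ge0$. For an integer $L\ge2$, put $q=1-1/L$ and $h=\lfloor Lt\rfloor$. Johansson [11, Section 2.1, Proposition 1.4, Remark 1.5] proves that
$$p_L:=(1-q)^{N}\sum_{\lambda_1\le h}q^{|\lambda|}\dim V_\lambda\ \longrightarrow\ \Pr(\|W\|^2\le t)\qquad(L\to\infty).\tag{14}$$

A minor is affine along any line whose direction has rank one, and the group action preserves rank. The generator of $V_\lambda$ is a product of $\lambda_1$ minors. So every element of $V_\lambda$ has degree at most $\lambda_1$ along such lines. It follows that every polynomial in
$$\mathcal V=\Big\{F\circ J^{-1}:\ F\in\bigoplus_{\lambda_1\le h}V_\lambda\Big\}$$
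has degree at most $h$ along every line with direction in the image of $\Phi$. The dimensions of the homogeneous parts of $\mathcal V$ do not depend on $J$.

**A measure dominated by a Gaussian.** Let $\gamma$ be the law of $g$. The monomials $w^\alpha/\sqrt{\alpha!}$ are orthonormal in $L^2(\gamma)$. Choose an orthonormal basis $(F_i)$ of $\mathcal V$ consisting of homogeneous polynomials, of degrees $d_i$, and define
$$d\nu(w)=(1-q)^N\sum_iq^{d_i}|F_i(w)|^2\,d\gamma(w).$$
The total mass of $\nu$ is $p_L$.

For an orthonormal basis of *all* homogeneous polynomials of degree $j$, the squared moduli at $w$ sum to $\|w\|^{2j}/j!$. Therefore
$$d\nu(w)\le(1-q)^Ne^{q\|w\|^2}\,d\gamma(w).$$
The right side is the law of $\sqrt L\,g$. In particular, $p_L\le1$.

Fix a unit vector $z$ in the image of $\Phi$, and use orthonormal coordinates with $w_1=z^*w$. Each $F_i$ has degree at most $h$ in $w_1$. Integrating over the phase of $w_1$ removes the cross terms between different powers of $w_1$. So under $|F_i|^2d\gamma$, the variable $|w_1|^2$ is a mixture of unit-scale Gamma distributions with shapes at most $h+1$. For $t'>t$, the law of large numbers gives
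$$\nu\big(|z^*w|^2>Lt'\big)\le\Pr\big(\mathrm{Gamma}(h+1)>Lt'\big)\to0.$$

Thus, for any finite set $\mathcal F$ of unit vectors in the image,
$$\Pr\Big(\max_{z\in\mathcal F}|z^*g|^2\le t'\Big)\ge\nu\Big(\max_{z\in\mathcal F}|z^*w|^2\le Lt'\Big)\ge p_L-o(1).$$
Let $L\to\infty$ and use (14). Then let $\mathcal F$ increase to a countable dense set of unit vectors in the image, and finally let $t'\downarrow t$. This proves the tail comparison.

**The expectation.** Apply the comparison to the direct sum of $L$ copies of $\Phi$, which is bilinear on $\mathbb C^{La}\times\mathbb C^{Lb}$. Its image is a product of cones, so its supremum is the sum of $L$ independent copies of $M_\Phi$. Hence $\mathbb EM_\Phi\le L^{-1}\mathbb E\|W_L\|^2$, where $W_L$ is standard Gaussian of size $La\times Lb$. The right side tends to $(\sqrt a+\sqrt b)^2$ by [11, Theorem 1.6]. ∎

### D. Proof of Theorem III.1

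Let $U\in\mathbb F^{n\times r}$ have orthonormal columns, so that $AU$ is standard Gaussian. Define
$$\Gamma^U_S=\|AU\|_F^2-\inf_{P,C}\|AU-PSCU\|_F^2,\qquad\Gamma^U=\max_S\Gamma_S^U.$$
We first show that
$$\mathbb E\,\Gamma^U\le B^2.\tag{15}$$

Over $\mathbb C$, we have $\Gamma_S^U=M_\Phi$ for $\Phi(P,C)=PSCU$, with $a=mk$ and $b=n$. Lemma III.1 and concentration give $\Pr(\sqrt{\Gamma_S^U}>\mu+u)\le e^{-u^2}$. A union bound over $S$ yields
$$\mathbb E\big(\sqrt{\Gamma^U}-\mu\big)_+^2\le\int_0^\infty\min\Big\{1,\binom nke^{-x}\Big\}\,dx=\ell^2.$$
Minkowski's inequality proves (15).

Over $\mathbb R$, append an independent Gaussian row to $A$ if $m$ is odd. This cannot decrease $\Gamma^U$. Split $A$ and $P$ into upper and lower halves $A_1,A_2$ and $P_1,P_2$, and set
$$A_{\mathbb C}=(A_1+iA_2)/\sqrt2,\qquad P_{\mathbb C}=P_1+iP_2.$$
Then $A_{\mathbb C}$ is standard complex Gaussian with $\lceil m/2\rceil$ rows. Since $SCU$ is real,
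$$\|PSCU\|_F=\|P_{\mathbb C}SCU\|_F,\qquad\langle AU,PSCU\rangle=\sqrt2\operatorname{Re}\langle A_{\mathbb C}U,P_{\mathbb C}SCU\rangle.$$
The real captured energy is therefore at most twice the complex one. Its mean is at most $2\big(\sqrt{\lceil m/2\rceil k}+\sqrt n+\ell\big)^2\le B^2$.

Now let $U_r$ contain the top $r$ eigenvectors of $XX^*$, and set $\theta_{n+1}=0$. For every $Z$,
$$\|(A-Z)X\|_F^2=\sum_{r=1}^n(\theta_r-\theta_{r+1})\,\|(A-Z)U_r\|_F^2.$$
Minimizing each term separately and using (15), we obtain
$$\mathbb E\inf_{P,S,C}\|AX-PSCX\|_F^2\ge\sum_{r=1}^n(\theta_r-\theta_{r+1})(mr-B^2)_+\ge m\sum_{r=1}^n(\theta_r-\theta_{r+1})(r-k_*)_+.$$
Summation by parts turns the last expression into $m\sum_{j>k_*}\theta_j$. ∎
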